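# The Price of Indicators: Size–Time Trade-offs for Goto Elimination in CF-GKAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-Flow GKAT (CF-GKAT) validates `goto` elimination by treating operations on indicator variables as invisible. A processor, however, still has to execute them. We ask how many indicator guards a structured version of an $n$-block flowchart must evaluate per block, amortized over a run, if its size may be $rn$. Each guard counts as one operation, and our constructions use only comparisons with constants. For `goto`-free CF-GKAT, the worst case over flowcharts is $(1+o(1))\log_2 n/\log_2 r$, provided that $r\to\infty$ and $\log r=n^{o(1)}$. If `break` may leave any number of loops, it is $\Theta(\log n/r)$, for $18\le r\le n^{1-\delta}$ and fixed $\delta>0$. Consequently, a constant overhead $\omega$ costs size $n^{1+1/\omega+o(1)}$ in the first language, and $\Theta(n\log n)$ in the second. The lower bounds hold for any number of indicator variables, and already on random inputs. Whereas the classical trade-offs for structured programming bound the slowest single step, these results determine the overhead of an entire run.

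## 1 Introduction

There are two standard ways to remove a jump from a program. We can copy the code at its target, which costs space, or we can record the target in a variable and look it up later, which costs time. For instance, consider the flowchart

```
label ℓ1; p; if t then goto ℓ2 else goto ℓ1;
label ℓ2; q; if t then return  else goto ℓ1
```

The single-loop form of the Böhm–Jacopini theorem [3, 11] turns it into

```
x := 1; while true do {
  if x = 1 then { p; if t then x := 2 else x := 1 }
           else { q; if t then return else x := 1 } }
```

Zhang, Kappé, Narváez and Naus [24] introduced CF-GKAT to validate transformations like this one. In their system, $x$ is an *indicator variable*: it is assigned and compared to hardcoded values, and it leaves no mark on a trace. The two programs above are therefore equivalent. Nevertheless, the second consults $x$ before every action, and the first never does.

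With $n$ labels instead of two, finding the next block by binary search takes about $\log n$ guards. Copying can reduce this cost, but in general it cannot remove it [14, 15]. This raises a question that trace equivalence leaves open: *among the structured programs of a given size that are equivalent to a flowchart, how rarely can the best one consult its indicator?*

The classical results on this subject are discouraging. Lipton, Eisenstat and DeMillo [7, 16] showed that a structured simulation must, in the worst case, either be enormous or take logarithmic time for some step. However, one slow step says little about running time, because it may be followed by many fast ones. We measure the *overhead*, which is the number of indicator guards evaluated per block of the flowchart, amortized over the run.

We determine the worst-case overhead for flowcharts with $n$ blocks and target programs of size $rn$. Logarithms are binary, and $\delta>0$ is fixed.

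| Target language | Optimal overhead | Range |
|---|---|---|
| CF-GKAT without `goto` | $(1+o(1))\dfrac{\log n}{\log r}$ | $r\to\infty$, $\log\log r=o(\log n)$ |
| CF-GKAT with $1\le g\le n$ labels | $(1+o(1))\dfrac{\log (n/g)}{\log r}$ | $r\to\infty$, $\log\log r=o(\log (n/g))$ |
| No `goto`, `break` out of $B\le n^{1-\delta}$ loops | $(1+o(1))\dfrac{\log (n/B)}{\log r}$ | $r\to\infty$, $\log\log r=o(\log n)$ |
| No `goto`, `break` out of any number of loops | $\Theta\Big(\dfrac{\log n}{r}\Big)$ | $18\le r\le n^{1-\delta}$ |

The first row says that plain unrolling followed by binary search is optimal, including the leading constant. For example, a `goto`-free program with at most one indicator guard per block needs size $n^{2+o(1)}$ in the worst case. The last row says that multi-level `break` makes copying exponentially more effective, and brings this size down to $\Theta(n\log n)$.

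The constructions are short, and most of the work lies in the lower bounds. These use flowcharts with two primitive tests and a distinct action in each block, as one would obtain by blinding [24] code whose statements all differ. We run a candidate program on random tests, and cut its syntax tree at about $\log r$ scales. At each scale, a concave potential measures how evenly each piece of the program spreads its time over the blocks of the flowchart. The random run pushes these potentials up, and only steps that evaluate many indicator guards can push them down appreciably. Balancing the two effects gives the sharp constant.

**Outline.** Section 2 defines the cost model and states the trade-offs. Section 3 gives the constructions, and Section 4 proves the matching lower bounds. We discuss related work in Section 5 and conclude in Section 6. Beyond elementary facts about finite Markov chains, the proofs use two published theorems, both stated in Section 4.1.

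## 2 Overview

In this section, we recall the language, attach a cost to its executions, and state our results.

### 2.1 Syntax

Following [24], we fix finite sets of primitive tests $t$, primitive actions $p$, indicator values $i$ and labels $\ell$. A *test* $b$ is a Boolean combination of primitive tests and indicator tests $x=i$. Programs are generated by

$$
\begin{aligned}
e,f::={}& \mathtt{assert}\ b \mid p \mid x:=i \mid e;f \mid \mathtt{if}\ b\ \mathtt{then}\ e\ \mathtt{else}\ f \mid \mathtt{while}\ b\ \mathtt{do}\ e\\
&\mid \mathtt{break}\ j \mid \mathtt{return} \mid \mathtt{goto}\ \ell \mid \mathtt{label}\ \ell .
\end{aligned}
$$

The statement $\mathtt{break}\ j$ leaves the $j$ innermost loops around it. We require that these loops exist, that no label is declared twice, and that every `goto` has a target. A program has *break depth* at most $B\ge1$ if it uses $\mathtt{break}\ j$ only for $j\le B$. CF-GKAT is the case $B=1$.

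The *size* $|e|$ is the number of nodes in the syntax tree of $e$, with a test counted as part of its node. We call these nodes *statements*; each has at most two children. An *indicator guard* is the test of an `if` or `while` statement, when that test mentions $x$. We take indicator values to be integers, and write $x\le i$ for the corresponding disjunction.

### 2.2 Executions

An *atom* is a truth assignment to the primitive tests. An execution is determined by an initial indicator value and a sequence of atoms, the next of which becomes current after each action. A terminating execution yields a *guarded word* $\alpha_0p_0\alpha_1\cdots p_{s-1}\alpha_s$. Two programs are *equivalent* if they yield the same guarded words for every initial indicator value.

To count guards, we need to spell out how control moves. Each statement $f$ has two *points*, $\mathrm{in}(f)$ and $\mathrm{out}(f)$.

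- An action, assignment, label or assertion moves from its in-point to its out-point. A false assertion blocks instead.
- For $f=f_1;f_2$, control moves from $\mathrm{in}(f)$ to $\mathrm{in}(f_1)$, from $\mathrm{out}(f_1)$ to $\mathrm{in}(f_2)$, and from $\mathrm{out}(f_2)$ to $\mathrm{out}(f)$.
- A conditional $f$ evaluates its guard at $\mathrm{in}(f)$ and enters the chosen branch. The out-point of either branch leads to $\mathrm{out}(f)$.
- A loop $f$ evaluates its guard at $\mathrm{in}(f)$, and either enters its body or moves to $\mathrm{out}(f)$. The out-point of the body leads to $\mathrm{in}(f)$.
- A $\mathtt{break}\ j$ moves to the out-point of the $j$-th enclosing loop, and a $\mathtt{goto}\ \ell$ moves to the in-point of $\mathtt{label}\ \ell$.
- Execution terminates at a `return`, or at the out-point of the whole program.

The *cost* of an execution is the number of times it evaluates an indicator guard. Everything else is free, which only strengthens our lower bounds.

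### 2.3 Flowcharts and Overhead

**Definition 2.1 (Flowchart).** A *flowchart* $F$ has $n\ge2$ *blocks* $V=\{1,\dots,n\}$ and starts in block $1$. Block $v$ has the form

$$
\mathtt{label}\ \ell_v;\quad \mathtt{if}\ h_v\ \mathtt{then}\ \mathtt{return};\quad f_v;\quad \mathtt{if}\ b_v\ \mathtt{then}\ \mathtt{goto}\ \ell_{\sigma_1(v)}\ \mathtt{else}\ \mathtt{goto}\ \ell_{\sigma_0(v)},
$$

where $f_v$ is an action or an assertion, $\sigma_0,\sigma_1:V\to V$, and nothing mentions $x$. For a guarded word $w$ of $F$, let $\mathrm{len}(w)$ be the number of block entries in the execution that yields $w$.

Every program without an indicator can be put in this form, using one block for each point.

**Definition 2.2 (Overhead).** Let $e$ be equivalent to $F$. The *overhead* $\mathrm{ov}(e,F)$ is the infimum of the numbers $\omega$ for which there is a constant $C$ such that every execution of $e$ that yields a word $w$ costs at most $\omega\cdot\mathrm{len}(w)+C$.

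We write $\mathrm{Ov}(n,r,g,B)$ for the supremum, over flowcharts $F$ with $n$ blocks, of the infimum of $\mathrm{ov}(e,F)$. Here $e$ ranges over the programs equivalent to $F$ with size at most $rn$, at most $g$ labels, and break depth at most $B$. The number of indicator values is not restricted.

### 2.4 The Trade-offs

In the following statements, $r$, $g$ and $B$ may depend on $n$, and $n\to\infty$.

**Theorem 2.3 (CF-GKAT).** Let $0\le g\le n$ and $\bar g=\max(g,1)$. If $r\to\infty$ and $\log\log r=o(\log(n/\bar g))$, then

$$
\mathrm{Ov}(n,r,g,1)=(1+o(1))\,\frac{\log(n/\bar g)}{\log r}.
$$

**Theorem 2.4 (Multi-level break).** Fix $0<\delta<1$.

1. If $1\le B\le n^{1-\delta}$, $r\to\infty$ and $\log\log r=o(\log n)$, then $\mathrm{Ov}(n,r,0,B)=(1+o(1))\log(n/B)/\log r$.
2. If $18\le r\le n^{1-\delta}$, then $\mathrm{Ov}(n,r,0,\infty)=\Theta(\log n/r)$, with constants that depend only on $\delta$.

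**Corollary 2.5 (Constant overhead).** Fix $\omega>0$. The least size within which every $n$-block flowchart has a `goto`-free equivalent of overhead at most $\omega$ is $n^{1+1/\omega+o(1)}$ in CF-GKAT. With unrestricted break depth, it is $\Theta(n\log n)$.

We complete the proofs of these three statements in Section 4.6.

## 3 Constructions

Both constructions combine the same two pieces. Suppose that we have chosen, for each block $v$, a program $\mathrm{jump}(v)$ of size at most $3$. The first piece executes $d$ blocks without consulting the indicator:

$$
\begin{aligned}
\mathrm{unroll}_0(v)&=\mathrm{jump}(v),\\
\mathrm{unroll}_{d+1}(v)&=\mathtt{if}\ h_v\ \mathtt{then}\ \mathtt{return}\ \mathtt{else}\\
&\qquad\{f_v;\ \mathtt{if}\ b_v\ \mathtt{then}\ \mathrm{unroll}_d(\sigma_1 v)\ \mathtt{else}\ \mathrm{unroll}_d(\sigma_0 v)\}.
\end{aligned}
$$

By induction, $|\mathrm{unroll}_d(v)|\le 8\cdot2^d-5$.

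The second piece is a dispatcher. For an interval $W\subseteq V$, let $\mathrm{disp}_d(W)$ be a balanced tree of $|W|-1$ conditionals with guards $x\le i$, which runs $\mathrm{unroll}_d(v)$ when $x=v\in W$. Reaching $\mathrm{unroll}_d(v)$ costs at most $\lceil\log|W|\rceil$.

### 3.1 Unrolling in CF-GKAT

**Proposition 3.1.** Let $d\ge1$ and $0\le g\le n$. Every $n$-block flowchart has a CF-GKAT equivalent with $g$ labels, size at most $8\cdot 2^dn$, and overhead at most $\lceil\log(n/\bar g)\rceil/d$.

*Proof.* For $g=0$, let $\mathrm{jump}(v)$ be $x:=v$, and take

$$
x:=1;\ \mathtt{while}\ \mathtt{true}\ \mathtt{do}\ \mathrm{disp}_d(V).
$$

For $g\ge1$, split $V$ into nonempty intervals $W_1,\dots,W_g$ of size at most $\lceil n/g\rceil$. For $v\in W_j$, let $\mathrm{jump}(v)$ be $x:=v;\ \mathtt{goto}\ \ell_j$. Take

$$
\mathrm{jump}(1);\ \mathtt{label}\ \ell_1;\ \mathrm{disp}_d(W_1);\ \dots;\ \mathtt{label}\ \ell_g;\ \mathrm{disp}_d(W_g).
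$$

In either case, whenever a dispatcher is entered, $x$ holds the block that $F$ is about to enter and lies in the interval of that dispatcher. Hence the program is equivalent to $F$. Its size is at most $n(8\cdot2^d-5)+n+2g+3\le 8\cdot2^dn$. Each dispatch costs at most $\lceil\log(n/\bar g)\rceil$, and $d$ blocks are executed between consecutive dispatches. ∎

### 3.2 Layering with Multi-Level Break

Multi-level `break` can express forward jumps [21, 22]. We can therefore lay out several copies of the flowchart in a row, and jump from each copy to the next.

**Proposition 3.2.** Let $d,L\ge1$ and $1\le c\le n$. Every $n$-block flowchart has a `goto`-free equivalent with break depth at most $2c-1$, size at most $9\cdot2^dLn$, and overhead at most

$$
\frac{\lceil\log(n/c)\rceil}{d}+\frac{\lceil\log c\rceil}{Ld}.
$$

*Proof.* Split $V$ into nonempty intervals $W_1,\dots,W_c$ of size at most $\lceil n/c\rceil$. For $1\le j\le L$ and $1\le i\le c$, let $C_{(j-1)c+i}$ be a copy of $\mathrm{disp}_d(W_i)$. In this copy, for $v\in W_{i'}$, let

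$$
\mathrm{jump}(v)=\begin{cases}x:=v;\ \mathtt{break}\ (c+i'-i)& j<L,\\ x:=v;\ \mathtt{break}\ (c+1-i)& j=L.\end{cases}
$$

Let $C_{Lc+1}$ be $\mathtt{assert}\ \mathtt{true}$. Let $E_0$ find by binary search the $i$ with $x\in W_i$, and then execute $\mathtt{break}\ i$. For $1\le q\le Lc+1$, put $E_q=(\mathtt{while}\ \mathtt{true}\ \mathtt{do}\ E_{q-1});\,C_q$. Our program is

$$
x:=1;\ \mathtt{while}\ \mathtt{true}\ \mathtt{do}\ E_{Lc+1}.
$$

A $\mathtt{break}\ j$ in $E_0$ transfers control to $C_j$, and one in $C_q$ transfers control to $C_{q+j}$. Thus each complete round of the outer loop runs $E_0$ and then one dispatcher from each of the $L$ layers. The invariant from the previous proof holds again, so the program is equivalent to $F$.

A complete round executes $Ld$ blocks, and any round costs at most $\lceil\log c\rceil+L\lceil\log(n/c)\rceil$. The size is at most

$$
L\big(n(8\cdot2^d-5)+n-c\big)+2(Lc+1)+1+(2c-1)+3\le9\cdot2^dLn.\qquad∎
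$$

**Example 3.3.** Take $c=n$, $d=1$ and $L=\lceil\log n\rceil$. The program has size $O(n\log n)$ and overhead at most $1$. Proposition 3.1 with $g=0$ needs size $\Theta(n^2)$ to give the same guarantee.

## 4 Lower Bounds

We first choose flowcharts on which a random run spreads quickly. We then set up the tools shared by both lower bounds, and prove each in turn.

### 4.1 Mixing Flowcharts

Given permutations $\sigma=(\sigma_0,\sigma_1)$ of $V$, let $F_\sigma$ be the flowchart with $h_v=h$, $b_v=t$ and $f_v=p_v$. Here $h$ and $t$ are primitive tests, and the actions $p_v$ are distinct.

Let $P$ be the transition matrix of the walk that moves from $v$ to $\sigma_0(v)$ or $\sigma_1(v)$ according to a fair coin. It is doubly stochastic. Vectors are rows, and $\|\cdot\|$ is the Euclidean norm.

**Definition 4.1.** For an integer $J\ge3$, put $\Lambda=2^J$, and let $m=m(J)$ be the least positive integer with $(m+2)^22^{-m}\le1/(4\Lambda)$. We call $F_\sigma$ *$J$-mixing* if $n\ge4\Lambda$ and $\|zP^m\|^2\le\|z\|^2/(4\Lambda)$ for every vector $z$ whose entries sum to zero.

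Note that $m(J)/J\to1$ as $J\to\infty$. To see that such flowcharts exist, we use two results. Let $\lambda$ be the regular representation of the free group on generators $\gamma_0,\gamma_1$.

- **Bordenave and Collins [4, Theorem 3].** Let $S_0,S_1$ be independent uniformly random $n\times n$ permutation matrices, and let $Q$ be a fixed noncommutative polynomial. As $n\to\infty$, the norm of $Q(S_0,S_1)$ on the zero-sum vectors converges in probability to $\|Q(\lambda(\gamma_0),\lambda(\gamma_1))\|$.
- **Haagerup [10, Lemma 1.4].** If the coefficients $c_u$ vanish outside the reduced words of length $m$, then $\|\sum_u c_u\lambda(u)\|\le(m+1)(\sum_u|c_u|^2)^{1/2}$.

**Lemma 4.2.** For fixed $J$ and uniformly random $\sigma$, the flowchart $F_\sigma$ is $J$-mixing with probability tending to $1$. If it is $J$-mixing, then the uniform distribution is the only stationary distribution of $P$, and

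$$
\|zP^m\|^2\le\frac{\|z\|^2}{2\Lambda}\quad\text{whenever } z \text{ has at most } \frac n{4\Lambda}\text{ nonzero entries.}\tag{1}
$$

*Proof.* Expanding $P^m=2^{-m}(S_0+S_1)^m$ gives $2^m$ distinct reduced words of length $m$, each with coefficient $2^{-m}$. So the norm of $P^m$ on zero-sum vectors converges in probability to a number that is at most $(m+1)2^{-m/2}<(4\Lambda)^{-1/2}$.

Now suppose that $F_\sigma$ is $J$-mixing. The difference of two stationary distributions has sum zero and is fixed by $P^m$, so it vanishes. For (1), split $z$ into a constant part and a zero-sum part, to obtain

$$
\|zP^m\|^2\le\frac{(\sum_v z(v))^2}{n}+\frac{\|z\|^2}{4\Lambda}.
$$

By Cauchy–Schwarz, the first term is also at most $\|z\|^2/(4\Lambda)$. ∎

### 4.2 Running a Program on Random Tests

For the rest of the argument, fix a $J$-mixing $F_\sigma$ and an equivalent program $e$ with $|e|\le rn$, where $r\ge1$. Let $A$ be the set of occurrences of the actions $p_v$ in $e$, and put $\pi(a)=v$ when $a$ is an occurrence of $p_v$. Then $|A|\le rn$.

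We run $e$ with $t$ chosen by a fresh fair coin after each action, and with all other primitive tests false. Any finite part of this input can be completed to a guarded word of $F_\sigma$ by making $h$ true. Since $e$ is deterministic and equivalent to $F_\sigma$, it performs the same actions as $F_\sigma$ on this input, forever.

The reachable pairs consisting of the last executed occurrence and the indicator value form a finite Markov chain. Choose any closed communicating class of this chain, and start it in its stationary distribution. We obtain a stationary sequence of occurrences $a_0,a_1,\dots$, and we put $v_s=\pi(a_s)$. Given the history up to $a_s$, the blocks $v_s,v_{s+1},\dots$ follow the walk $P$. By Lemma 4.2, each $v_s$ is uniform on $V$.

A *step* is the part of the execution from $\mathrm{out}(a_s)$ to $\mathrm{in}(a_{s+1})$. Given an integer $k\ge0$, call a step *cheap* if it costs at most $k$, and *expensive* otherwise. Let $\varepsilon_k$ be the probability that a given step is expensive. Then

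$$
\mathrm{ov}(e,F_\sigma)\ge(k+1)\,\varepsilon_k.\tag{2}
$$

Indeed, for every $N$, some sequence of $N$ steps within the class costs at least its expectation, which is at least $N(k+1)\varepsilon_k$. We can reach its starting configuration in a bounded number of steps, and terminate immediately afterwards.

For a point $u$, let $\mathrm{Reach}_k(u)$ be the set of $a\in A$ with the following property. For some indicator value and one of our two atoms, control started at $u$ reaches $\mathrm{in}(a)$ at cost at most $k$, without executing an action. A cheap step that visits $u$ must end at a member of $\mathrm{Reach}_k(u)$.

**Lemma 4.3.** For every point $u$, we have $|\mathrm{Reach}_k(u)|\le2^{k+1}$.

*Proof.* Fix the atom. The path from $u$ is then determined by the outcomes of its indicator guards, since an assertion can block a path but cannot redirect it. The outcome sequences of paths that stop at their first action form a prefix-free set of binary strings. At most $2^k$ members of such a set have length at most $k$. There are two atoms. ∎

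### 4.3 Regions

Let $M$ be a set of statements that contains the root of $e$. We view $M$ as a tree under the ancestor relation. The *region* of $f\in M$ consists of the occurrences $a\in A$ whose nearest ancestor in $M$, possibly $a$ itself, is $f$. The regions partition $A$, and enlarging $M$ refines this partition. The following way to cut a tree is standard.

**Lemma 4.4.** Give the members of $A$ nonnegative weights with total $W$, and let $\eta>0$. There is a set $M$ containing the root, with $|M|\le1+W/\eta$, such that every region is a singleton or has weight less than $2\eta$.

*Proof.* Work upwards from the leaves. Mark a statement if the occurrences in its subtree that are not yet covered by a marked statement weigh at least $\eta$. The marked statements have disjoint regions of weight at least $\eta$, so there are at most $W/\eta$ of them. An unmarked child passes up weight less than $\eta$, and a statement has at most two children. Hence the region of an internal statement weighs less than $2\eta$. Finally, add the root. ∎

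The rules of Section 2.2 show that control can enter the subtree of a statement $f$ only through $\mathrm{in}(f)$ or by a `goto`. This is one of the two facts about structure that we need. The other is that regions have few exits.

**Lemma 4.5.** Suppose that $e$ has at most $g$ labels and break depth at most $B$, and put $\kappa=g+B+2$. For every $M$, we can assign a set $U_X$ of points to each region $X$ such that $\sum_X|U_X|\le\kappa|M|$, and every step from an occurrence in $X$ to one outside $X$ visits $U_X$.

*Proof.* If $X$ is the region of $f$, let $U_X$ consist of:

- the point $\mathrm{out}(f)$;
- the out-points of the (at most) $B$ innermost loops that properly contain $f$;
- the in-points of all labels;
- the in-points of the children of $f$ in the tree $M$.

A step that ends outside the subtree of $f$ leaves it through $\mathrm{out}(f)$, by a `break`, or by a `goto`. Any other step that ends outside $X$ enters the subtree of a child of $f$ in $M$. In each case it visits $U_X$. Points of the last kind contribute fewer than $|M|$ to the sum. ∎

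### 4.4 Few Labels and Shallow Breaks

We now show that about one step in every $\log r$ is expensive. Our potential is built from the following two functions on $[0,\infty)$:

$$
\varphi(\xi)=\begin{cases}\xi&\xi\le1,\\ 2-1/\xi&\xi>1,\end{cases}
\qquad
\psi(\xi)=\begin{cases}(1-1/\xi)^2\,(1-\xi/(2\Lambda))&1<\xi\le\Lambda,\\ 0&\text{otherwise.}\end{cases}
$$

The function $\varphi$ is increasing and $1$-Lipschitz, and takes values in $[0,2]$. The function $\psi$ is nonnegative. It measures how much potential the walk gains per unit of mass.

**Lemma 4.6 (Gain).** If $y:V\to[0,\infty)$ exceeds $1$ on at most $n/(4\Lambda)$ blocks, then

$$
\sum_v\varphi\big((yP^m)(v)\big)\ \ge\ \sum_v\varphi(y(v))+\sum_v y(v)\,\psi(y(v)).
$$

*Proof.* Write $\xi_+=\max(\xi,0)$, and put $y'=\min(y,\Lambda)$ and $z=(y'-1)_+$. Since $y'\le1+z$ and $P$ is doubly stochastic, we have $(y'P^m-1)_+\le zP^m$. Also, $\varphi(\xi)\ge\xi-(\xi-1)_+^2$. Monotonicity of $\varphi$ and (1) now give

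$$
\sum_v\varphi\big((yP^m)(v)\big)\ \ge\ \sum_v (y'P^m)(v)-\|zP^m\|^2\ \ge\ \sum_v\Big(y'(v)-\frac{z(v)^2}{2\Lambda}\Big).
$$

It remains to compare each summand with $\varphi(\xi)+\xi\psi(\xi)$, where $\xi=y(v)$.

- For $\xi\le1$, both equal $\xi$.
- For $1<\xi\le\Lambda$, the summand minus $\varphi(\xi)$ equals $(\xi-1)^2(1/\xi-1/(2\Lambda))=\xi\psi(\xi)$.
- For $\xi>\Lambda$, the summand is at least $\Lambda/2\ge2\ge\varphi(\xi)$, and $\psi(\xi)=0$. ∎

**Proposition 4.7 (Frequency of expensive steps).** Let $J\ge8$ and $D=J+\lceil\log(Jr)\rceil$, and let $\kappa$ be as in Lemma 4.5. Suppose that $|\mathrm{Reach}_k(u)|\le K$ for every point $u$, and that $48\Lambda2^m\kappa KD\le n$. Then

$$
\varepsilon_k\ \ge\ \frac{J-7}{mD}.
$$

*Proof.* Let $\mu$ be the distribution of $a_0$.

*Scales.* For $0\le i\le D$, apply Lemma 4.4 to $\mu$ with $\eta=2^{-i}/(8\Lambda)$. Let $M_i$ be the union of the sets obtained for $0,\dots,i$. Then $|M_i|\le24\Lambda2^i$. Its regions, which we call the regions of *scale* $i$, refine those of scale $i-1$. Each is a singleton or has probability less than $2^{-i}/(4\Lambda)$.

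Put $\theta_i=2^{-i}/n$. For a region $X$ of scale $i$, define

$$
y_{i,X}(v)=\Pr[a_0\in X,\ v_0=v]\,/\,\theta_i .
$$

This vector has at most one nonzero entry, or its entries sum to less than $n/(4\Lambda)$. In both cases Lemma 4.6 applies to it. For $a\in X$, write $\rho_i(a)=y_{i,X}(\pi(a))$.

*The gain at one scale is small.* Fix $i$. For a region $X$, take $U_X$ from Lemma 4.5. Let $Z_X$ be the set of blocks that the walk can reach in at most $m-1$ moves from $\pi(\mathrm{Reach}_k(u))$, for some $u\in U_X$. Then

$$
\sum_X|Z_X|\le 2^mK\kappa|M_i|,\qquad\text{so}\qquad 2\theta_i\sum_X|Z_X|\le\frac{48\Lambda2^m\kappa K}{n}\le\frac1D.\tag{3}
$$

Let $E$ be the event that one of the first $m$ steps is expensive, so $\Pr[E]\le m\varepsilon_k$. Suppose that $a_0\in X$ and $a_m\notin X$, and that $E$ fails. Then some cheap step among the first $m$ visits $U_X$, and therefore $v_m\in Z_X$. For $v\notin Z_X$, it follows that

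$$
\Pr[a_0\in X,\ v_m=v]\ \le\ \Pr[a_m\in X,\ v_m=v]+\Pr[a_0\in X,\ v_m=v,\ E].
$$

The left side equals $\theta_i\,(y_{i,X}P^m)(v)$, because the coins are independent of $a_0$. The first term on the right equals $\theta_i\,y_{i,X}(v)$, by stationarity. As $\varphi$ is increasing and $1$-Lipschitz, we get

$$
\theta_i\Big(\varphi\big((y_{i,X}P^m)(v)\big)-\varphi\big(y_{i,X}(v)\big)\Big)\le\Pr[a_0\in X,\ v_m=v,\ E].
$$

For $v\in Z_X$, the left side is at most $2\theta_i$. Summing over $X$ and $v$, and using Lemma 4.6 and (3), yields

$$
\mathbb E\big[\psi(\rho_i(a_0))\big]=\theta_i\sum_X\sum_v y_{i,X}(v)\,\psi(y_{i,X}(v))\ \le\ m\varepsilon_k+\frac1D.\tag{4}
$$

*The gain over all scales is large.* Every $a\in A$ satisfies

$$
\rho_0(a)\le1,\qquad \rho_{i+1}(a)\le2\rho_i(a),\qquad \rho_D(a)\ge 2^Dn\,\mu(a).
$$

The first inequality holds because $v_0$ is uniform. The second holds because regions shrink while $\theta_i$ halves. The third holds because $a$ lies in its own region.

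Call $a$ *typical* if $\mu(a)\ge1/(Jrn)$. Since $|A|\le rn$, the typical occurrences have total probability at least $1-1/J$. For typical $a$, the choice of $D$ gives $\rho_D(a)\ge\Lambda$.

Thus $\rho_i(a)$ climbs from at most $1$ to at least $2^J$, and never more than doubles. For each $0\le j<J$, it must visit the interval $(2^j,2^{j+1}]$ at some scale $i\ge1$. On this interval, $\psi\ge1-2^{1-j}-2^{j-J}$. The intervals are disjoint, so

$$
\sum_{i=1}^D\psi(\rho_i(a))\ \ge\ \sum_{j=0}^{J-1}\big(1-2^{1-j}-2^{j-J}\big)\ \ge\ J-5.
$$

Taking expectations and summing (4) over $1\le i\le D$, we conclude that

$$
J-6\le(1-1/J)(J-5)\le Dm\varepsilon_k+1.\qquad∎
$$

**Theorem 4.8.** For every $0<\delta<1$, there is a constant $C$ such that, with probability tending to $1$ over $\sigma$, the following holds for all $r\ge2$, $g$ and $B$. Every program $e$ equivalent to $F_\sigma$, with size at most $rn$, at most $g$ labels and break depth at most $B$, satisfies

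$$
\mathrm{ov}(e,F_\sigma)\ \ge\ (1-\delta)\,\frac{\log\frac{n}{g+B}-\log\log r-C}{\log r+C}.
$$

*Proof.* Choose $J\ge8$ with $(J-7)/m(J)\ge1-\delta$, and assume by Lemma 4.2 that $F_\sigma$ is $J$-mixing. Define $k$ by

$$
k+1=\Big\lfloor\log\frac{n}{48\Lambda2^m\kappa D}\Big\rfloor .
$$

For a suitable $C$ depending only on $J$, we have $D\le\log r+C$, and $k+1$ is at least the numerator in the claim. If $k<0$, the claim is therefore trivial. Otherwise, Lemma 4.3 lets us apply Proposition 4.7 with $K=2^{k+1}$, and (2) finishes the proof. ∎

### 4.5 Unrestricted Breaks

Without a bound on the break depth, a region may have many exits. In the absence of `goto`, however, control can still descend into a statement only through its in-point. Cheap descents are rare, and a run that mostly moves upwards soon runs out of regions.

**Theorem 4.9.** There is an absolute constant $C$ such that the following holds whenever $F_\sigma$ is $3$-mixing and $r\ge1$. Every `goto`-free program $e$ equivalent to $F_\sigma$, with size at most $rn$ and any break depth, satisfies

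$$
\mathrm{ov}(e,F_\sigma)\ \ge\ \frac{\log(n/r)-C}{Cr}.
$$

*Proof.* Here $\Lambda=8$ and $m=m(3)$. Apply Lemma 4.4 with unit weights and $\eta=n/64$, and close the resulting set under lowest common ancestors. This at most doubles its size. We obtain a set $M$ of size $R\le130r$ whose regions have at most $n/32$ members. In the tree $M$, every node has at most two children.

Put $N=10R+3$ and $k+1=\lfloor\log(n/(4Nm))\rfloor$. If $k<0$, the claim is trivial for large $C$, so assume $k\ge0$. We show that with probability at least $1/2$, one of the first $Nm$ steps is expensive.

*Cheap descents are rare.* Let $Y$ count the pairs $(s,f)$ with $1\le s\le Nm$ and $f\in M$ such that $v_s\in\pi(\mathrm{Reach}_k(\mathrm{in}(f)))$. Since $v_s$ is uniform, Lemma 4.3 gives

$$
\mathbb E[Y]\le NmR\,2^{k+1}/n\le R/4 .
$$

Hence $\Pr[Y>R]\le1/4$.

*Few itineraries remain.* Let $G$ be the event that $Y\le R$ and the first $Nm$ steps are all cheap. Let $f_s\in M$ be the statement whose region contains $a_s$. Join $f_0,f_1,\dots,f_{Nm}$ by shortest paths in the tree $M$.

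If the path from $f_{s-1}$ to $f_s$ descends to a node $f$, then $a_s$ lies in the subtree of $f$ and $a_{s-1}$ does not. The step between them therefore visits $\mathrm{in}(f)$, and if it is cheap, $(s,f)$ is counted by $Y$. On $G$, the combined walk thus has at most $R$ downward edges. As the tree has depth less than $R$, the walk has at most $2R$ upward edges.

Pad this walk to length $3R$ by allowing it to stand still. There are at most $R\cdot4^{3R}\le2^{7R}$ such walks. The *itinerary* $(f_0,f_m,\dots,f_{Nm})$ is determined by the walk and a nondecreasing sequence of $N+1$ positions in $\{0,\dots,3R\}$. There are at most $2^{3R+N+1}$ such sequences. So at most $2^{10R+N+1}$ itineraries are compatible with $G$.

*Each itinerary is unlikely.* An itinerary prescribes sets $Q_0,\dots,Q_N$ of at most $n/32$ blocks each, such that $v_{jm}\in Q_j$ for all $j$. Let $z_0$ be the uniform distribution restricted to $Q_0$, and let $z_{j+1}$ be $z_jP^m$ restricted to $Q_{j+1}$. By (1), $\|z_{j+1}\|\le\|z_j\|/4$. The itinerary therefore has probability at most

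$$
\sum_v z_N(v)\le\sqrt n\,\|z_N\|\le4^{-N}.
$$

It follows that $\Pr[G]\le2^{10R+1-N}=1/4$. Together with the bound on $Y$, this shows that an expensive step occurs with probability at least $1/2$. By stationarity, $\varepsilon_k\ge1/(2Nm)$. Since $N=O(r)$, the claim follows from (2). ∎

### 4.6 Matching the Bounds

*Proof of Theorem 2.3.* The hypotheses imply $n/\bar g\to\infty$. For the upper bound, apply Proposition 3.1 with $d=\lfloor\log r\rfloor-3$. For the lower bound, apply Theorem 4.8 with $B=1$ and arbitrarily small $\delta$. ∎

*Proof of Theorem 2.4.* For the upper bound in (1), apply Proposition 3.2 with

$$
c=\lceil B/2\rceil,\qquad L=\lceil\log r\rceil,\qquad d=\lfloor\log(r/(9L))\rfloor .
$$

Then $d=(1-o(1))\log r$. Moreover, $\lceil\log c\rceil/L=o(\log(n/B))$, because $L\to\infty$ and $\log(n/B)\ge\delta\log n$. The lower bound follows from Theorem 4.8 with $g=0$.

For (2), apply Proposition 3.2 with $c=n$, $d=1$ and $L=\lfloor r/18\rfloor$. The lower bound follows from Lemma 4.2 and Theorem 4.9, since $\log(n/r)\ge\delta\log n$. ∎

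*Proof of Corollary 2.5.* Proposition 3.1 with $g=0$ and $d=\lceil\lceil\log n\rceil/\omega\rceil$ gives size $O(n^{1+1/\omega})$. Conversely, for fixed $0<\beta<1/\omega$, Theorem 2.3 gives $\mathrm{Ov}(n,n^\beta,0,1)\to1/\beta>\omega$.

For the second claim, apply Theorem 2.4(2) with $r=\gamma\log n$. The overhead is below $\omega$ for a large enough constant $\gamma$, and above $\omega$ for a small enough one. ∎

**Remark.** Theorems 4.8 and 4.9 use two properties of the indicator: it has finitely many values, and it affects the path only through two-way guards. They therefore hold for any number of indicator variables, with arbitrary finite-state updates. Moreover, our choice of closed class was arbitrary. By the ergodic theorem for finite Markov chains, both bounds hold almost surely for the long-run average cost on random tests.

### 4.7 Other Ways to Count

Proposition 4.7 also covers dispatch that is faster or slower than binary search.

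First, suppose that a step is charged one unit however many indicator guards it evaluates, as it would be with a jump table. Take $k=0$ and $K=2$ in Proposition 4.7, with $J$ an arbitrarily large constant. For `goto`-free CF-GKAT with $r\to\infty$ and $\log r=o(n)$, the worst-case overhead is then at least $(1-o(1))/\log r$. The program of Proposition 3.1 matches this bound.

Second, suppose that only chains of equality tests are available, as in the example in the introduction.

**Corollary 4.10.** Let $F_\sigma$ be $8$-mixing, with $r\ge2$ and $\log r=o(n)$. Let $e$ be an equivalent `goto`-free CF-GKAT program of size at most $rn$, with a single indicator variable, in which each guard contains at most one indicator test $x=i$. Then $\mathrm{ov}(e,F_\sigma)=\Omega(n/\log^2r)$.

*Proof.* Fix a point $u$ and an atom, and treat assertions as no-ops, which can only enlarge $\mathrm{Reach}_k(u)$. Follow the path from $u$ with an indicator value that does not occur in $e$. Its first $k$ indicator guards mention at most $k$ values. Every other starting value follows the same path for as long as the cost is at most $k$. Hence $|\mathrm{Reach}_k(u)|\le2(k+1)$.

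Now apply Proposition 4.7 with $J=8$, $K=2(k+1)$ and $k+1=\lfloor n/(96\Lambda2^m\kappa D)\rfloor$, and use (2). ∎

Replacing binary search by linear search in Proposition 3.1 gives overhead $O(n/\log r)$ for $r\ge16$. In this restricted model, our bounds thus leave a gap of a factor $\log r$.

## 5 Related Work

### 5.1 Space and Time in Structured Programming

Knuth [13] discussed the run-time cost of avoiding `goto` through examples. The closest earlier theorems are those of Lipton, Eisenstat and DeMillo [16], later sharpened in [7]. They embed a flowchart into a structured graph, using at most $S$ copies of each node and a path of length at most $T$ for each edge. In the worst case, $T+\log\log S$ must be of order $\log n$. The idea of playing the connectivity of a flowchart against the tree shape of a program comes from this work.

Their parameter $T$ is a maximum over steps, so the bound does not say how often a slow step happens. Indeed, the same authors showed that square grids, their standard hard example for trees, embed in binary trees with bounded *average* stretch [6]. Proposition 4.7 gives a per-step bound of the same form in our model, and also determines the frequency of the slow steps. Corollary 2.5 shows that the amortized picture is different, since polynomial size suffices for constant overhead. We know of no earlier matching bounds for the amortized cost.

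### 5.2 Expressivity and Validation

Peterson, Kasami and Tokura [21] showed that copying and multi-level exits suffice to structure every flowchart. Carter, Ferrante and Thomborson [5] showed that the copying may have to be exponential. These results concern overhead zero, while Theorem 2.4(2) describes what smaller programs can achieve. Kosaraju [14] proved that break depth induces a strict hierarchy without auxiliary variables, and Kozen and Tseng [15] gave a propositional account. Theorem 2.4(1) is a quantitative counterpart in the presence of indicators.

Erosa and Hendren [8] eliminate `goto` using flags, and CF-GKAT [24] was designed in part to validate their procedure. Subsequent work has given CF-GKAT symbolic decision procedures [25] and a complete calculus [23]. This line of work establishes whether a transformation is correct. Our bounds apply to the output of every correct transformation.

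### 5.3 Techniques

Removing branches by copying code is a familiar optimization [19]. Our first construction also resembles the storage of overlapping neighborhoods in external graph searching [20]. The encoding of forward jumps in Proposition 3.2 is classical [21, 22].

Tracking a random walk by a concave function of its distribution goes back to Lovász and Simonovits [17]. The estimate for a single itinerary in Theorem 4.9 is the usual hitting bound for expander walks [1, 12]. The small boundaries of Lemma 4.5 reflect the bounded treewidth of structured programs [2, 9, 18]. To our knowledge, the new ingredient is the sum of potentials over nested cuts of the syntax tree, which produces the factor $\log r$ with its exact constant.

## 6 Conclusion and Future Work

We have attached a cost to the indicator guards that CF-GKAT hides, and determined how this cost trades against code size in the ranges of Theorems 2.3 and 2.4. Without `goto`, unrolling and binary search are asymptotically optimal. Keeping $g$ labels, or allowing breaks out of $B\le n^{1-\delta}$ loops, saves only $\log g$ or $\log B$ guards per dispatch, to leading order. Unrestricted breaks change the dependence on the blow-up from $1/\log r$ to $1/r$.

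Several questions remain. Theorem 4.8 becomes trivial when $\log r$ approaches $n$, and we do not know whether adversarial inputs force overhead $\Omega(\log n/\log r)$ in `goto`-free CF-GKAT beyond that point. We also have not determined the trade-off for break depths between $n^{1-o(1)}$ and $2n$. Finally, our hard flowcharts are expanders, which real control-flow graphs need not be. It would be useful to approximate the best overhead for a *given* flowchart and size budget, so that a structuring algorithm could be checked for efficiency as well as for correctness.
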